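# Losing the Principal Components Without Local Minima: On-Line Linear Auto-Association of Generic Patterns with Learning Rates $k^{-\gamma}$ Requires $\gamma\ge 1/4$

Claude

*Autonomous unpublished manuscript*

**Abstract**—*The error function of a linear auto-associator with a narrow hidden layer has no suboptimal local minima. We show that on-line back propagation can nevertheless fail to converge on it, however small the learning rate. The finite training set is assumed generic, one random pattern is presented at each step, and the rate at step $k$ is $\eta_0(k+1)^{-\gamma}$. If $0\le\gamma<1/4$, then for every $\eta_0$ and all initial weights, the network map almost surely fails to converge to the principal component solution. The exponent is sharp: if $1/4\le\gamma\le1$, the map converges from almost all initial weights with probability tending to one as $\eta_0\to0$. In the same limit, for $\gamma<1/4$, the solution is first learned and then lost, the error exceeding any prescribed level after on the order of $\eta_0^{-4/(1-4\gamma)}$ steps. For one hidden unit we find the leading constant.*

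**Keywords**—Neural networks, Principal component analysis, Back propagation, Stochastic gradient descent, Learning rate.

## 1. INTRODUCTION

Baldi and Hornik (1989) described the whole error surface of a linear network with one hidden layer. In the auto-associative case, also treated by Bourlard and Kamp (1988), the optimal map is the projection onto the principal subspace of the patterns, and every nonoptimal critical point is a saddle. Their paper ends by suggesting that the saddles are unlikely to trap back propagation in its usual on-line form, where the weights are updated after one or a few patterns. We ask how far this description can be strengthened into a convergence theorem for the on-line algorithm.

Much of the later work points towards such a theorem. The saddles have directions of negative curvature (Kawaguchi, 2016; Zhu, Soudry, Eldar, & Wakin, 2020). The gradient flow reaches a global minimum from almost every starting point (Bah, Rauhut, Terstiege, & Westdickenberg, 2022). Moreover, near a compact attractor, stochastic approximation with bounded noise tolerates rates $k^{-\gamma}$ for every $0<\gamma\le1$ (Benaïm, 1999).

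The set of optimal weights is not compact, however, since one layer can grow while the other shrinks. The gradient flow conserves the imbalance between the layers (Du, Hu, & Lee, 2018). Sampling noise changes it, and can move a network towards sharper minima (Ziyin, Wang, Li, & Wu, 2024; Xu, Beneventano, Chuang, & Ziyin, 2026). The work closest to ours is that of Pashakhanloo and Zavatone-Veth (2026). They describe the drift of scale along the optimal set of a linear auto-associator, and observe that it raises the curvature until a stability threshold is met and the description breaks down. We claim no novelty for the drift itself. Our subject is whether the solution survives the encounter with this threshold, and how fast the rate must decay to avoid it. To our knowledge these questions have not been settled.

Two further ideas come from earlier work. One is the mean square stability limit of the least mean squares (LMS) rule, in the form given by Défossez and Bach (2015). The other is that different moments of a random linear recursion lose stability at different points, which produces rare large excursions. This goes back to Kesten (1973). It was applied to stochastic gradient descent by Gürbüzbalaban, Şimşekli, and Zhu (2021), and Gess and Heydecker (2026) study the probability of large spikes. A divergence example for a quartic objective with constant rate appears in De Sa, Olukotun, and Ré (2015). The failure established here occurs for generic data, from every starting point, and for rates that tend to zero.

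Our notation is close to that of Baldi and Hornik. A prime denotes transposition, $|\cdot|$ is the Euclidean or Frobenius norm, and $\|\cdot\|$ is the operator norm. The patterns are $x_1,\dots,x_T\in\mathbb R^n$, and $\langle\cdot\rangle$ is the average over them. The matrix $\Sigma=\langle xx'\rangle$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$. The network has $p$ hidden units, $1\le p<n$, a $p\times n$ encoder $B$ and an $n\times p$ decoder $A$. Its map is $W=AB$ and its error is
$$E(A,B)=\langle|x-ABx|^2\rangle .$$
The minimum $E_{\min}$ is attained at $W=P_*$, the orthogonal projection onto the principal subspace of dimension $p$.

At step $k=0,1,\dots$, on-line back propagation draws a pattern $x$ uniformly and independently of the past, and sets
$$A_{k+1}=A_k+\eta_k\,r\,(B_kx)',\qquad B_{k+1}=B_k+\eta_k\,A_k'r\,x',\qquad r=x-W_kx. \tag{1}$$
We take
$$\eta_k=\eta_0(k+1)^{-\gamma},\quad 0\le\gamma\le1,\qquad\text{and put}\qquad s_k=\sum_{j<k}\eta_j^2 .$$
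Section 2 states the results and Section 3 discusses their scope. The proofs are in the appendices.

## 2. MAIN RESULTS: THE LIFETIME OF THE MINIMUM

The results can be summarized as follows.

*For generic patterns, on-line back propagation almost surely does not converge to the principal component solution when $\gamma<1/4$. For $1/4\le\gamma\le1$ and almost all initial weights, it converges with high probability when $\eta_0$ is small.*

By generic we mean that three conditions hold.

- **(H1)** $\Sigma$ is invertible and $\lambda_p>\lambda_{p+1}$.
- **(H2)** No pattern lies in the principal subspace.
- **(H3)** The patterns do not all have the same length, and they cannot be split into two nonempty mutually orthogonal families.

Initial weights are *admissible* if the gradient flow of $E$ started there converges to a global minimum. Every global minimum is admissible. When $\Sigma$ is invertible, so is Lebesgue almost every point (Bah et al., 2022, the case of two weight matrices).

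Two positive constants of the training set appear below:
$$g=\big\langle|P_*x|^2\,|x-P_*x|^2\big\rangle,\qquad \frac2{\mu_*}=\max_{R=R'\ne0}\frac{\langle(x'Rx)^2\rangle}{\operatorname{tr}(\Sigma R^2)} . \tag{2}$$
The number $\mu_*$ is the mean square stability limit of the LMS rule.

**Fact 1:** Assume (H1), (H2) and $1/4\le\gamma\le1$, and fix admissible initial weights. Then the probability that $W_k\to P_*$ tends to one as $\eta_0\to0$. If also $\gamma\le1/2$, the same is true of the probability that
$$|A_k'A_k|^2/s_k\to2g . \tag{3}$$

**Fact 2:** Assume (H1)–(H3). There is a $\delta>0$, depending only on the patterns and on $p$, such that for every $0\le\gamma<1/4$, every $\eta_0>0$ and all initial weights, almost surely
$$|W_k-P_*|>\delta\quad\text{for infinitely many }k .$$

**Fact 3:** Assume (H1)–(H3) and $0\le\gamma<1/4$, and fix admissible initial weights and $\varepsilon>0$. Measure time by
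$$\Lambda_k=\eta_0^2\left(\frac{2g\,k^{1-4\gamma}}{1-2\gamma}\right)^{1/2}.$$
With probability tending to one as $\eta_0\to0$, both of the following hold:

(i) $E(A_k,B_k)\le E_{\min}+\varepsilon$ for every $k$ with $\varepsilon\le\Lambda_k\le\mu_*-\varepsilon$;

(ii) $E(A_k,B_k)\ge1/\varepsilon$ for some $k$ with $\mu_*-\varepsilon\le\Lambda_k\le\sqrt p\,\mu_*+\varepsilon$.

**Remark:** For $p=1$ the window in (ii) shrinks to a point as $\varepsilon\to0$. With a constant rate, the solution is therefore lost after
$$\left(\frac{\mu_*^2}{2g}+o(1)\right)\eta_0^{-4}$$
steps, in probability. Two patterns in the plane already give an example. For $x_1=(4,1)'$ and $x_2=(2,-2)'$ we have $\Sigma=\operatorname{diag}(10,2.5)$, $g=16$ and $\mu_*\approx0.1267$. The lifetime is asymptotically about $5.0\times10^{-4}\,\eta_0^{-4}$ steps, even if the network starts at an exact minimum.

If $T\ge n$, conditions (H1)–(H3) fail only on a null set of training sets. This is clear for (H1) and (H3). If a pattern $x$ violates (H2), then $\det[x,\Sigma x,\dots,\Sigma^{n-1}x]=0$. This determinant is a polynomial in the data, and it is nonzero when $\Sigma$ is diagonal with distinct entries and $x$ has no zero coordinate.

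The exponent $1/4$ has a simple origin. At a minimum, $A'r=0$ for every single pattern, so only the decoder receives noise, and it grows according to (3). Meanwhile the encoder follows an LMS rule whose step sizes are the eigenvalues of $\eta_kA_k'A_k$. These are of order $\eta_k\sqrt{s_k}$, that is, of order $k^{1/2-2\gamma}$ when $\gamma<1/2$. For $\gamma<1/4$ they increase even if $\eta_k\to0$.

This argument does not prove Fact 2, because errors of the encoder shrink the decoder. The network could conceivably settle at the stability limit, with small errors cancelling the drift. The main step of the proof, Lemma 3, excludes this. The moment of order $3/2$ of the encoder error remains stable slightly beyond $\mu_*$, while some moment of order below $2$ is unstable at every step size beyond $\mu_*$. For a trajectory that stays near the solution, either property bounds the accumulated squared error, and the bound is too small to cancel the drift.

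## 3. CONCLUDING REMARKS ON THE ALGORITHMS

The absence of suboptimal local minima does not extend to a convergence theorem for on-line learning with arbitrary polynomially decreasing rates. The obstruction is the invertible matrix $C$ in the Baldi–Hornik equivalence $(A,B)\sim(AC,C^{-1}B)$. It has no effect on the value of $E$, but it determines the stability of (1). The classical requirement $\gamma>1/2$ is stronger than necessary here: for $1/4\le\gamma\le1/2$, Fact 1 shows the map converging while the decoder tends to infinity.

Several questions remain open. We have not determined what happens after a large excursion, and Fact 2 does not exclude that the error is small most of the time. For $p>1$, Fact 3 locates the loss of the solution only up to a constant factor in time. Patterns of equal length are not covered by Facts 2 and 3, because unequal lengths are used to separate the moments. Finally, our results concern the plain rule (1). They say nothing about minibatches, cyclic presentation, tied weights or weight decay.

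## APPENDIX A: MATHEMATICAL PROOFS

The positive constants $c,C$ may change from line to line. They depend on the patterns, on $p$ and on the fixed parameters of each argument, but never on $k$ or $\eta_0$. We write $u\asymp v$ for $cv\le u\le Cv$. A *state* is a triple $(k,A,B)$, and $\mathbb E_k$ is expectation given the history up to state $k$. In one-step formulas we drop the index $k$, and a superscript $+$ marks the next state when $x$ is presented.

### Preliminaries

For $A$ of full rank, let $P$ be the orthogonal projection onto its range and let $Q=I-P$. Let $h$ be the smallest eigenvalue of $H=A'A$. With $\dagger$ denoting the pseudoinverse, put
$$F=W-P,\quad N=\eta AA',\quad Y=NF,\quad q=\operatorname{tr}(F'NF),$$
$$S=\eta(AA')^\dagger,\quad \kappa=\|S\|=\eta/h,\quad K=\eta B'B .$$
Then $PF=F$, $r=Qx-Fx$, $B=H^{-1}A'W$ and $K=W'SW$. Also $|Y|\ge\eta h|F|$, so $\eta^2|F|\le\kappa|Y|$. The excess error splits as
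$$e=E-E_{\min}=V+\operatorname{tr}(F\Sigma F'),\qquad V=\operatorname{tr}\Sigma(P_*-P). \tag{4}$$

We have $|P-P_*|^2=2|QP_*|^2\le2|W-P_*|^2$ and
$$(\lambda_p-\lambda_{p+1})|QP_*|^2\le V\le\lambda_1|QP_*|^2 .$$
Hence $e\asymp|W-P_*|^2$. The identity $Q\Sigma PP_*=(QP_*)\Sigma-(Q\Sigma Q)(QP_*)$ gives $|Q\Sigma P|\ge(\lambda_p-\|Q\Sigma Q\|)|QP_*|$. By (H1) and (H2) we can therefore fix $\delta_0>0$ such that
$$V\le\delta_0\ \Longrightarrow\ |Q\Sigma P|^2\asymp V\ \text{ and }\ |r|\ge|Qx|\ge c\ \text{ for every pattern}. \tag{5}$$
Write $a=A'r=-A'Fx$ and $b=Bx$. The matrix $H^{1/2}BB'H^{1/2}$ has the same nonzero eigenvalues as $WW'$. So, after decreasing $\delta_0$,
$$e\le\delta_0\ \Longrightarrow\ |F|\le1,\quad \tfrac14H^{-1}\preceq BB'\preceq4H^{-1},\quad \langle|r|^2bb'\rangle\succeq cH^{-1}. \tag{6}$$

Let $D=A'A-BB'$. Multiplying out (1) gives the exact formulas
$$A^+=(I+\Delta)A,\qquad \Delta=rx'W'S,$$
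$$W^+=W-Yxx'+rz',\qquad z=Kx-\eta^2(x'W'Fx)\,x, \tag{7}$$
$$D^+=D+\eta^2\big(|r|^2bb'-|x|^2aa'\big). \tag{8}$$

Call a state *regular at level* $L$ if $A$ has full rank, $|F|\le L$, $|Y|\le L$ and $\kappa\le\kappa_L$. Here $\kappa_L\le1$ is small enough to ensure $\|\Delta\|\le1/4$, so that $\frac12H\preceq H^+\preceq2H$. In a regular state, $|\Delta|$, $|z|$ and $\eta|b|^2$ are $O(\kappa)$, and $\eta|a|^2\le Cq$. Expanding the projection onto the range of $(I+\Delta)A$ gives
$$P^+=P+Q\Delta P+P\Delta'Q+O(\kappa^2)=P+Qxx'W'S+SWxx'Q+O(\kappa^2). \tag{9}$$
Subtracting this from (7), we obtain
$$F^+=F-Yxx'-Sxx'Q+O\big(\kappa(\kappa+|F|+|Y|)\big). \tag{10}$$

Finally, $\eta^2b'Db=\eta^2|Wx|^2-|Kx|^2$ and $\eta^2a'Da=|Yx|^2-\eta^2|W'Fx|^2$. In a regular state, (8) thus gives
$$|D^+|^2-|D|^2=2\eta^2|r|^2|Wx|^2-d+O\big(\eta^2(|F|^2+\kappa^2+q^2)\big),\qquad 0\le d\le C(\kappa^2+|Y|^2). \tag{11}$$
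In particular $|D^+|^2\le|D|^2+C\eta^2$. We use (11) together with
$$|D|^2=|H|^2+|BB'|^2-2|W|^2,\qquad \langle|r|^2|Wx|^2\rangle=g+O(\sqrt e). \tag{12}$$

### Small step sizes

Put $\omega_k=(1+s_k)^{1/2}$. For $\eta_0\le1$, comparison with an integral gives $\sum_k\eta_k^2/\omega_k^3\le C$.

**Lemma 1:** Assume (H1) and (H2), and fix $\gamma\in[0,1]$ and admissible initial weights. There are constants $c_0,c_1,C_1>0$ and deterministic times $k_0=k_0(\eta_0)$, with $s_{k_0}\to0$ as $\eta_0\to0$, that have the following property. Let $k_1=k_1(\eta_0)\in[k_0,\infty]$ be deterministic, with $\eta_k\omega_k\le c_0$ for $k<k_1$. Then $\sup_{k_0\le k\le k_1}e_k\to0$ in probability as $\eta_0\to0$. With probability tending to one, all finite $k\in[k_0,k_1]$ satisfy
$$c_1\omega_kI\preceq H_k\preceq C_1\omega_kI, \tag{13}$$
$$\big||H_k|^2-2gs_k\big|\le Z\omega_k+C\sum_{k_0\le j<k}\eta_j^2\sqrt{e_j}, \tag{14}$$
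where $Z\ge0$ is a random variable with $\mathbb EZ\le C$. If $k_1=\infty$, then also $e_k\to0$ with probability tending to one.

**Proof:** The mean of the update (1) is $-\frac12\eta_k\nabla E$. Fix $\theta>0$ and take the first $k$ with $\sum_{j<k}\eta_j\ge\theta$. By the inequalities of Doob and Gronwall, the weights at this step converge in probability, as $\eta_0\to0$, to the flow of $-\frac12\nabla E$ at time $\theta$. Letting $\theta\to\infty$ sufficiently slowly gives times $k_0$ with $s_{k_0}\to0$ at which the weights converge in probability to a fixed global minimum. We discard the event that they lie outside a small fixed neighborhood of it.

Let $\tau$ be the smaller of $k_1$ and the first $k\ge k_0$ at which $e_k>\delta_0$ or (13) fails. The constants $c_1,C_1$ are specified in Step 2, independently of $c_0$. We then take $c_0$ small, and finally $\eta_0$ small. For $k_0\le k<\tau$ the state is regular at level $1$, and
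$$\|N\|\le C_1c_0,\qquad\kappa\asymp\eta/\omega,\qquad q\ge\kappa h^2|F|^2\ge c\kappa|F|^2 .$$

*Step 1: the error.* Let $G=(I-W)\Sigma=\langle rx'\rangle$. Since $E$ is quadratic in $W$ and $-Yx=Nr$, formula (7) gives
$$\langle e^+\rangle-e=-2\operatorname{tr}(G'NG)-2\operatorname{tr}(GKG')+O(|Y|^2+\kappa^2).$$
The first trace is at least $\lambda_n^2q$, while $|Y|^2\le\|N\|q$. The second trace is nonnegative. By (5) it is also at least
$$\operatorname{tr}(QGKG'Q)\ge(\eta/\|H\|)\,|W\Sigma Q|^2\ge c\kappa V-C\kappa|F|^2 .$$
Keeping a small fixed fraction of the second trace and taking $c_0$ small, we get
$$\langle e^+\rangle\le e-c(q+\kappa e)+C\kappa^2. \tag{15}$$
By (5), (9) and (10), $|V^+-V|\le C(\kappa\sqrt V+\kappa^2)$ and $|F^+-F|\le C(|Y|+\kappa)$. Hence $(e^+-e)^2\le C(e\|N\|q+e\kappa^2+\kappa^4)$. For $c_0$ small, this and (15) give
$$\langle(e^+)^2\rangle\le e^2-c\kappa e^2+C\kappa^3 .$$
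Thus $e_{k\wedge\tau}^2+C\sum_{j\ge k}(\eta_j/\omega_j)^3$ is a nonnegative supermartingale, and the sum in it is $O(\eta_0)$. The maximal inequality shows that $\sup_{k_0\le k\le\tau}e_k\to0$ in probability. On $\{\tau=\infty\}$, almost surely $e_k$ converges and $\sum\kappa_ke_k^2<\infty$. The limit is zero because $\sum\eta_k/\omega_k=\infty$. Dividing (15) by $\omega_k$ and summing also gives
$$\mathbb E\sum_{k_0\le j<\tau}(q_j+\kappa_j^2)/\omega_j\le C. \tag{16}$$

*Step 2: the bounds (13).* For martingale differences $\xi_j$, summation by parts and Doob's inequality give
$$\mathbb E\sup_k\Big|\omega_k^{-1}\sum_{j<k}\xi_j\Big|^2\le16\sum_j\mathbb E|\xi_j|^2/\omega_j^2. \tag{17}$$
Let $k\le\tau$ with $e_k\le\delta_0$. By (11) and (12), $|H_k|^2+|B_kB_k'|^2\le C_1^2\omega_k^2$ for a constant $C_1$ determined by the patterns and the initial weights. This is the upper bound in (13). By (6) it also gives $h_k\ge1/(4C_1\omega_k)$.

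Next, (6) and (8) give
$$H_k\succeq D_k\succeq D_{k_0}+\Big(\frac{c(s_k-s_{k_0})}{C_1\omega_k}-|M_k|-C\sum_{k_0\le j<k}\eta_jq_j\Big)I,$$
where $M_k$ is a matrix martingale with increments $O(\eta_j\kappa_j)$. By (16) and (17), the last two terms are $o(\omega_k)$ in probability, uniformly in $k\le\tau$. So with probability tending to one,
$$h_k\ge\max\{1/(4C_1\omega_k),\ c\omega_k-C\},$$
with $c,C$ independent of $c_0$ and $c_1$. Choose $c_1$ so that the right side always exceeds $c_1\omega_k$. With probability tending to one, neither stopping condition is then met up to $k_1$.

*Step 3: the estimate (14).* Sum (11), using (12) and $|Y|^2\le q$. The terms in $\kappa^2$ and $q$ are controlled by (16). The centered terms $2\eta_j^2(|r|^2|Wx|^2-\langle|r|^2|Wx|^2\rangle)$ are controlled by (17), since $\sum_{j<k_1}\eta_j^4/\omega_j^2\le c_0^2\sum\eta_j^2/\omega_j^4\le C$. Finally $|H_k|^2-|D_k|^2$ is bounded, by (6), (12) and (13). ∎

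**Proof of Fact 1:** For $\gamma\ge1/4$ we have $s_k\le2\eta_0^2\sqrt k$, so $\eta_k\omega_k\le\eta_0+\sqrt2\,\eta_0^2$. Lemma 1 therefore applies with $k_1=\infty$ and gives $W_k\to P_*$. If $\gamma\le1/2$, then $s_k\to\infty$, and (3) follows from (14) and $e_k\to0$. ∎

### Arbitrary step sizes

From now on we assume (H1)–(H3). The leading part of (10), with $N$ held fixed, is the recursion
$$X_{j+1}=X_j-NX_jxx', \tag{18}$$
with a fresh random pattern at each step.

Let $J\subset(0,\infty)$ be a compact interval. Call $J$ *$\alpha$-stable* if there is a block length $m$ such that $\mathbb E|X_m|^\alpha\le\frac18|X_0|^\alpha$ whenever $N$ is symmetric and the columns of $X_0$ lie in the spectral subspace of $N$ belonging to $J$. Call $J$ *$\alpha$-unstable* if instead $\mathbb E|X_m|^\alpha\ge8|X_0|^\alpha$ for all such $N$ and $X_0$. The next lemma is proved in Appendix B.

**Lemma 2:** For compact intervals $J$, the following hold.

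(a) There is a $\mu_1>\mu_*$ such that every $J\subset(0,\mu_1]$ is $\frac32$-stable.

(b) Every $J\subset(0,\mu_*)$ is $\alpha$-stable for some $\alpha\in(2,3]$.

(c) Every $J\subset(\mu_*,\infty)$ is $\beta$-unstable for some $\beta\in[\frac32,2)$.

We now transfer these properties to the network. Let $\varphi$ be Lipschitz on $[0,\infty)$ and constant near $0$ and near $\infty$, so that $|\varphi(\mu)-\varphi(\nu)|\le C|\mu-\nu|/(\mu+\nu)$. We claim that in a regular state, however large $N$ may be,
$$|\varphi(N^+)-\varphi(N)|\le C\big(\kappa+(k+1)^{-1}\big). \tag{19}$$
Indeed, $N^+=(I+\Delta_1)N(I+\Delta_1)'$ with $I+\Delta_1=(\eta^+/\eta)^{1/2}(I+\Delta)$. Hence $N^+-N=\Delta_1N+N^+\Delta_2$, where $\Delta_2=I-(I+\Delta_1')^{-1}$. Both $\Delta_i$ are $O(\kappa+(k+1)^{-1})$. For unit vectors with $N^+u=\mu u$ and $Nv=\nu v$, this gives
$$|\mu-\nu|\,|u'v|\le(\mu+\nu)\max_i\|\Delta_i\| .$$
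Since $u'(\varphi(N^+)-\varphi(N))v=(\varphi(\mu)-\varphi(\nu))u'v$, the claim follows.

Call state $k$ *$m$-good at level* $L$ if $\kappa_k\ge1/(k+1)$ and every state reachable from it in $0,\dots,m$ steps is regular at level $L$. A *cutoff* is a function $\varphi$ as above with values in $[0,1]$.

Suppose that state $k$ is $m$-good and that the cutoff $\varphi$ is supported in a compact interval $J\subset(0,\infty)$. Put $X_k=\varphi(N_k)F_k$ and $\tilde X_j=\varphi(N_k)F_{k+j}$. Applying (19) to $\varphi$ and to $\mu\varphi(\mu)$ gives, for $j\le m$,
$$X_{k+j}=\tilde X_j+O(\kappa_k|F_{k+j}|),\qquad \varphi(N_k)Y_{k+j}=N_k\tilde X_j+O\big(\kappa_k(|F_{k+j}|+|Y_{k+j}|)\big).$$
Thus (10) becomes
$$\tilde X_{j+1}=\tilde X_j-N_k\tilde X_jxx'-\varphi(N_k)S_{k+j}xx'Q_{k+j}+O\big(\kappa_k(\kappa_k+|F_{k+j}|+|Y_{k+j}|)\big). \tag{20}$$
All terms have their columns in the range of $\varphi(N_k)$, on which $N_k$ is bounded by $\max J$. So $X_{k+m}$ is within $O(\kappa_k)$ of the result of $m$ steps of (18) started at $X_k$. Now use $(u+v)^\alpha\le4(u^\alpha+v^\alpha)$, valid for $1\le\alpha\le3$. If $m$ is the block length of $J$, we obtain
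$$\mathbb E_k|X_{k+m}|^\alpha\le\tfrac12|X_k|^\alpha+C\kappa_k^\alpha\qquad(J\ \alpha\text{-stable}), \tag{21}$$
$$\mathbb E_k|X_{k+m}|^\beta\ge2|X_k|^\beta-C\kappa_k^\beta\qquad(J\ \beta\text{-unstable}). \tag{22}$$

**Lemma 3:** There is an $m_0$, depending only on the patterns, with the following property. Let $\tau\ge k_1$ be a bounded stopping time such that all states $k_1\le k<\tau$ are $m_0$-good at level $L$. Then, with $C=C(L)$,
$$\mathbb E_{k_1}\sum_{k_1\le k<\tau}q_k\le C+C\,\mathbb E_{k_1}\sum_{k_1\le k<\tau}\big(\kappa_k^{3/2}+\kappa_k|F_k|\big).$$

**Proof:** All sums run over $k_1\le k<\tau$, and $\mathbb E$ stands for $\mathbb E_{k_1}$. If a function $\Phi$ of the state is bounded on regular states and $m\le m_0$, then telescoping gives
$$\Big|\mathbb E\sum(\mathbb E_k\Phi_{k+m}-\Phi_k)\Big|\le C. \tag{23}$$
By (10), with $C_0=2\max_t|x_t|^4$,
$$\langle|F^+|^2\rangle\le|F|^2-2\lambda_nq+C_0|Y|^2+C(\kappa|F|+\kappa^2).$$
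Let $v_i$ be orthonormal eigenvectors of $N$, with eigenvalues $\nu_i$, and put $f_i=F'v_i$. Then $q=\sum_i\nu_i|f_i|^2$ and $|Y|^2=\sum_i\nu_i^2|f_i|^2$. The indices with $\nu_i\le\mu_0:=\lambda_n/C_0$ contribute at most $\lambda_nq$ to $C_0|Y|^2$. By (23), it suffices to bound the expected sum over time of $\sum_{\nu_i>\mu_0}\nu_i^2|f_i|^2$ by $C+C\,\mathbb E\sum\kappa_k^{3/2}$.

Consider first the large eigenvalues. Since the patterns span $\mathbb R^n$, there is a $\mu_2>\max(\mu_0,\mu_1)$ such that
$$\langle|f-\mu xx'f|^2\rangle\ge(2+c\mu^2)|f|^2\qquad\text{for all }f\text{ and all }\mu\ge\mu_2 .$$
Take a cutoff equal to $0$ below $\mu_2$ and to $1$ above $\mu_2+1$, and let $X=\varphi(N)F$. By (10) and (19), $X^+=X-NXxx'+O(\kappa)$. Hence
$$\langle|X^+|^2\rangle\ge|X|^2+c|NX|^2-C\kappa^2 ,$$
and (23) gives $\mathbb E\sum|N_kX_k|^2\le C+C\,\mathbb E\sum\kappa_k^2$. This handles $\nu_i\ge\mu_2+1$.

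For the remaining eigenvalues, take two cutoffs whose sum is at least $1$ on $[\mu_0,\mu_2+1]$, the first compactly supported in $(0,\mu_1]$ and the second in $(\mu_*,\infty)$. This is possible because $\mu_1>\mu_*$. Let $m_0$ be the larger of the block lengths from Lemma 2(a) and (c).

For the first cutoff, (21) and (23) give $\mathbb E\sum|X_k|^{3/2}\le C+C\,\mathbb E\sum\kappa_k^{3/2}$. For the second, (22) and (23) give the same bound for $\mathbb E\sum|X_k|^\beta$. Since $|X_k|\le L$, the bound holds for $\mathbb E\sum|X_k|^2$ in both cases. This handles $\mu_0<\nu_i<\mu_2+1$. ∎

**Proof of Fact 2:** By "the ball" we mean $\{|W-P_*|\le\delta\}$. We take $\delta$ so small that in the ball $A$ has full rank and $e\le\delta_0$. Note that $|F|\le C\delta$ there. Every further restriction on $\delta$ will depend only on the patterns and on $p$.

*Step 1: if a state and all its successors are in the ball, then $|Y|\le C\delta$ and $\kappa\le C\delta$.* By (7), $Q(W^+-W)=Qx\,z'$. So (5) gives $|z|\le C\delta$ for every pattern. Then (7) gives $|Yx|\le C\delta$ for every pattern, and hence $|Y|\le C\delta$. By (6) and the definition of $z$,
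$$\kappa/4\le\|K\|\le C\delta+C\eta^2|F|\le C\delta+C\delta\kappa .$$
This proves the claim for small $\delta$. In particular, such a state is regular at level $1$.

*Step 2: if all states reachable in at most $\ell+2$ steps are in the ball, where $\ell\ge2$, then*
$$\eta h\le C_\ell\big(1+\eta^{-2/(\ell-1)}\big). \tag{24}$$
Choose a pattern with $|Sx|\ge c\kappa$. Then $|Px|\ge c$. The vector $w=|Px|^2Qx-|Qx|^2Px$ satisfies $x'w=0$ and $x'Qw\ge c$. By (10) and Step 1,
$$F^+w=Fw-(x'Qw)Sx+O(\delta\kappa).$$
For small $\delta$, either the present state or this successor therefore has $|F|\ge c\kappa$.

From that state on, always present a pattern maximizing $|Yx||x|$. Then (10) gives $|F^+|\ge(c\eta h-1)|F|-C\kappa$. Both $\eta h$ and $\kappa$ change by a factor of at most $4$ per step. If $\eta h$ exceeds a constant depending on $\ell$, then after $\ell$ steps
$$|F|\ge c_\ell(\eta h)^\ell\kappa=c_\ell(\eta h)^{\ell-1}\eta^2 ,$$
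where the right side refers to the original state. Since $|F|\le1$ in the ball, (24) follows.

Because $\gamma<1/4$, we can fix $\ell$ with $\gamma\big(1+\frac2{\ell-1}\big)<\frac12-\gamma$. Then (24) bounds $h_k$ by a deterministic sequence that is $o(\sqrt{s_k})$.

*Step 3: reduction to a stopping time.* Let $m=m_0+\ell+2$. Call a state *safe* if all states reachable from it in at most $m$ steps are in the ball. From an unsafe state, the probability of being outside the ball within $m$ steps is at least $T^{-m}$. By the conditional Borel–Cantelli lemma, almost every trajectory that eventually stays in the ball is eventually safe.

On such a trajectory, (11) and (12) give $\|H_k\|\le C_2\sqrt{s_k}$ for large $k$, where $C_2$ depends only on the patterns and on $p$. Then $\kappa_k$ is at least of order $k^{-1/2}$, so the states are eventually $m_0$-good at level $1$.

Let $\tau(k_1)$ be the first $k\ge k_1$ at which the state is unsafe, or is not $m_0$-good at level $1$, or has $\|H_k\|>C_2\sqrt{s_k}$. We shall show that, given any history up to $k_1$, the probability that $\tau(k_1)=\infty$ is at most $1/2$. The events $\{\tau(k_1)=\infty\}$ increase with $k_1$. Lévy's zero-one law then shows that each has probability zero, which proves Fact 2.

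*Step 4: the decoder keeps growing.* Condition on a history with $\tau=\tau(k_1)>k_1$, and let $k\to\infty$. In this step the symbols $O$ and $o$ may depend on that history and on the schedule. With sums over $k_1\le j<\tau\wedge k$, put
$$\mathcal U=\sum\eta_j\kappa_j,\qquad\mathcal V=\sum\eta_jq_j .$$
The weights $\eta_j$ are deterministic and nonincreasing. So Lemma 3, summation by parts and Step 1 give
$$\mathbb E\mathcal V\le O(1)+C\sqrt\delta\;\mathbb E\mathcal U .$$
Taking traces in (8) and using (6), we get
$$c\,\mathbb E\mathcal U-C\,\mathbb E\mathcal V\le\mathbb E\operatorname{tr}(D_{\tau\wedge k}-D_{k_1})\le C\sqrt{s_k}+O(1).$$
For small $\delta$ and large $k$, it follows that $\mathbb E\mathcal U\le C\sqrt{s_k}$ and $\mathbb E\mathcal V\le C\sqrt{\delta s_k}$. By Markov's inequality, $\mathcal V\le4C\sqrt{\delta s_k}$ with probability at least $3/4$.

The martingale $M_k=\sum\eta_j^2(|r|^2bb'-\langle|r|^2bb'\rangle)$ satisfies $\mathbb E|M_k|^2\le C\eta_0\mathbb E\mathcal U$. It is therefore $o(\sqrt{s_k})$ in probability. On $\{\tau>k\}$, formulas (6) and (8) give
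$$h_k\ge\lambda_{\min}(D_k)\ge\frac{c(s_k-s_{k_1})}{C_2\sqrt{s_k}}-|M_k|-C\mathcal V-O(1).$$
So for small $\delta$ and large $k$, with probability at least $1/2$, either $\tau\le k$ or $h_k\ge c\sqrt{s_k}$. By Step 2, the second alternative is impossible for large $k$ when $\tau>k$. Hence $\tau\le k$ with probability at least $1/2$. ∎

**Proof of Fact 3:** We may assume $\varepsilon<\mu_*/2$. Limits are taken as $\eta_0\to0$, in probability where appropriate. Define four times:

- $k_1$ is the first $k$ with $\Lambda_k\ge\min(\varepsilon,c_0\sqrt{g/2})$;
- $k_2$ is the last $k$ with $\Lambda_k\le\mu_*-\varepsilon$;
- $k_3$ is the first $k$ with $\Lambda_k\ge\sqrt p\,\mu_*+\varepsilon/2$;
- $k_4$ is the last $k$ with $\Lambda_k\le\sqrt p\,\mu_*+\varepsilon$.

Put $\zeta=\eta_{k_1}$, so that $\zeta\to0$. All four times, and also $k_4-k_3$, are of order $\zeta^{-4}$. On $[k_1,k_4]$ we have $\eta_k\asymp\zeta$ and $\eta_k\sqrt{2gs_k}=\Lambda_k+o(1)$.

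For every $k$ we have $\eta_k\sqrt{2gs_k}\le\Lambda_k$, so Lemma 1 applies up to $k_1$. It gives $e_{k_1}\to0$ and $|H_{k_1}|^2=(2g+o(1))s_{k_1}$. It also gives a constant $c_3>0$ such that $h_{k_1}\ge3c_3/\zeta$ with probability tending to one.

Choose $C_3$ with $\sqrt{2gs_{k_4}}\le C_3/(2\zeta)$, and $L\ge1$ with $\lambda_nL^2\ge1/\varepsilon$. Let $\tau$ be the smaller of $k_4$ and the first $k\ge k_1$ at which one of the following conditions fails:
$$|F|\le L,\qquad V\le\delta_0,\qquad h\ge c_3/\zeta,\qquad\|H\|\le C_3/\zeta. \tag{25}$$
For $k_1\le k<\tau$ we have $\kappa\asymp\zeta^2$, the nonzero eigenvalues of $N$ lie in a fixed compact subset of $(0,\infty)$, and $q\asymp|Y|^2\asymp|F|^2$. By (10), $|F_{k+j}|\le C_j(|F_k|+\zeta^2)$ for each fixed $j$. For any fixed $m$, these states are thus $m$-good at some fixed level once $\eta_0$ is small. Apply Lemma 3 and absorb the term $\kappa|F|$ by Young's inequality. This gives
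$$\mathbb E\sum_{k_1\le k<\tau}|F_k|^2\le C/\zeta. \tag{26}$$

*Step 1: only the first condition in (25) can fail.* By (9), $V^+-V=-2x'W'S\Sigma Qx+O(\kappa^2)$. Using (5), we find
$$\langle V^+\rangle\le V-c\kappa V+C\kappa|F|^2+C\kappa^2,\qquad(V^+-V)^2\le C(\kappa^2V+\kappa^4).$$
Hence $\langle(V^+)^2\rangle\le V^2+C\kappa|F|^2+C\kappa^3$. By (26), the added terms have expected sum $O(\zeta)$. Optional stopping gives $\sup_{k_1\le k\le\tau}V_k\to0$.

By (8), $H_k\succeq D_k\succeq D_{k_1}-C\big(\sum_{k_1\le j<k}\eta_jq_j\big)I$. The sum up to $\tau$ has bounded expectation by (26), and $D_{k_1}=H_{k_1}+O(\zeta)$. So, with probability tending to one, $h_k\ge2c_3/\zeta$ for $k_1\le k\le\tau$.

Now sum (11) from $k_1$, using (12). The centered main terms form a martingale with bounded second moment. The terms $d$ have expected sum $O(1/\zeta)$. The other errors sum to $o(\zeta^{-2})$, by (26), the Cauchy–Schwarz inequality and $\sup V_k\to0$. Hence $|H_k|^2=2gs_k+o(\zeta^{-2})$ uniformly, that is,
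$$\sup_{k_1\le k\le\tau}\big||N_k|-\Lambda_k\big|\to0. \tag{27}$$
With probability tending to one, $\tau<k_4$ therefore implies $|F_\tau|>L$.

*Step 2: proof of (i).* Let $\sigma$ be the smallest of $\tau$, $k_2$ and the first $k\ge k_1$ with $\|N_k\|>\mu_*-\varepsilon/2$. Take a cutoff compactly supported in $(0,\mu_*)$ and equal to $1$ on a neighborhood of all possible nonzero eigenvalues of $N_k$, $k_1\le k<\sigma$. Lemma 2(b) and (21) give, for some $\alpha>2$,
$$\mathbb E_k|F_{k+m}|^\alpha\le|F_k|^\alpha+C\zeta^{2\alpha}\qquad(k_1\le k<\sigma).$$
Apply the maximal inequality along the times $k_1+im$. The added terms total $O(\zeta^{2\alpha-4})\to0$. Intermediate times are covered by $|F_{k+j}|\le C(|F_k|+\zeta^2)$. Hence $\sup_{k_1\le k\le\sigma}|F_k|\to0$. By Step 1 and (27), $\sigma=k_2<\tau$ with probability tending to one. Now (i) follows from (4).

*Step 3: a small encoder error is quickly amplified.* Put $\varepsilon_1=\varepsilon/(8\sqrt p)$. Let $\sigma'$ be the first $k\ge k_3$ with $k\ge\tau$ or $\|N_k\|<\mu_*+2\varepsilon_1$. Take a compactly supported cutoff that vanishes below $\mu_*+\varepsilon_1$ and equals $1$ on $[\mu_*+2\varepsilon_1,C_3]$, and put $X_k=\varphi(N_k)F_k$. By Lemma 2(c) and (22), there are $m$, $\beta\in[\frac32,2)$ and $\Theta>0$ such that
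$$\mathbb E_k|X_{k+m}|^\beta\ge2|X_k|^\beta-(\Theta\zeta^2)^\beta\qquad(k_3\le k<\sigma'). \tag{28}$$
Call a time $k$ *active* if $|X_k|\ge2\Theta\zeta^2$. We claim that there is a fixed $m'$ with the following property for small $\eta_0$. If $k\in[k_3,\sigma')$ is inactive and $|F_k|\le\zeta^{1/2}$, then some sequence of at most $m'$ patterns leads to an active time.

Let $v$ be a unit eigenvector of $N_k$ for $\mu=\|N_k\|$, and put $f_j=\mu\eta_k^{-2}F_{k+j}'v$. Then $S_kv=(\eta_k^2/\mu)v$, and $f_0$ is bounded because $k$ is inactive. For bounded $j$, (9) and (19) give $Q_{k+j}=Q_k+o(1)$ and $S_{k+j}=\eta_{k+j}^2N_{k+j}^\dagger=S_k+o(\zeta^2)$. Therefore (20) reads
$$f_{j+1}=(I-\mu xx')f_j-(v'x)Q_kx+o(1),$$
and $|X_{k+j}|\ge c\zeta^2|f_j|-o(\zeta^2)$. These error terms are deterministic and uniform.

The parameters $(\mu,v,Q_k,f_0)$ range over a fixed compact set on which $\mu>\mu_*$, $Q_kv=0$, and $Q_kx\ne0$ for every pattern. By compactness, it suffices to show that for each parameter value the orbit of $f_0$ under the maps
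$$f\mapsto(I-\mu xx')f-(v'x)Q_kx$$
is unbounded.

Suppose it is bounded. The difference of any two of its points then has a bounded orbit under the linear maps $I-\mu xx'$, and so vanishes by Lemma 2(c). Thus $f_0$ is fixed by every map:
$$\mu(x'f_0)x+(v'x)Q_kx=0\qquad\text{for every pattern}.$$
Choose $x$ with $v'x\ne0$. Multiplying by $v'$ gives $x'f_0=0$, and then $Q_kx=0$. This contradiction proves the claim.

*Step 4: proof of (ii).* Let $\Phi_k=\max(|X_k|,\Theta\zeta^2)^\beta$. By (28), $\mathbb E_k\Phi_{k+m}-\Phi_k$ is nonnegative on $[k_3,\sigma')$, and it is at least $(\Theta\zeta^2)^\beta$ at active times. We count the times in $[k_3,\sigma')$ in three classes.

- Telescoping as in (23) shows that the expected number of active times is $O(\zeta^{-2\beta})$.
- Each inactive time with $|F_k|\le\zeta^{1/2}$ is followed within $m'$ steps by an active time, with conditional probability at least $T^{-m'}$. Each active time is counted at most $m'$ times in this way, and at most $m'$ of those counted lie at or beyond $\sigma'$. So the expected number of these times is also $O(\zeta^{-2\beta})$.
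- By (26), the expected number of times with $|F_k|>\zeta^{1/2}$ is $O(\zeta^{-2})$.

Hence $\mathbb E(\sigma'-k_3)=O(\zeta^{-2\beta})=o(k_4-k_3)$, and $\sigma'<k_4$ with probability tending to one.

By (27), with probability tending to one,
$$\|N_k\|\ge|N_k|/\sqrt p\ge\mu_*+2\varepsilon_1\qquad(k_3\le k\le\tau).$$
On both events, $\tau\le\sigma'<k_4$. By Steps 1 and 2 we then have, with probability tending to one, $\tau>k_2$ and
$$E(A_\tau,B_\tau)\ge\lambda_n|F_\tau|^2\ge1/\varepsilon .$$
This is (ii). ∎

## APPENDIX B: THE LINEAR RECURSION

We prove Lemma 2. For $\mu>0$ let $M_x=I-\mu xx'$, and let $f_m$ be the result of applying $m$ independent random matrices $M_x$ to a vector $f$.

If a subspace is invariant under every $M_x$, then each pattern either lies in it or is orthogonal to it. By (H1) and (H3), the only such subspaces are $\{0\}$ and $\mathbb R^n$.

*Second moments.* The operator $\mathcal L(R)=\langle M_xRM_x\rangle$ is self-adjoint on symmetric matrices, and
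$$\operatorname{tr}(R\,\mathcal L(R))=|R|^2-2\mu\operatorname{tr}(\Sigma R^2)+\mu^2\langle(x'Rx)^2\rangle .$$
By (2), its largest eigenvalue $\rho$ is less than, equal to, or greater than $1$ according as $\mu$ is less than, equal to, or greater than $\mu_*$.

Replacing $R$ by $(R^2)^{1/2}$ preserves $|R|$ and does not decrease $\langle\operatorname{tr}(RM_xRM_x)\rangle$. So $\rho$ has a positive semidefinite eigenvector $R$. The identity $\langle(M_xf)'R(M_xf)\rangle=\rho f'Rf$ shows that the kernel of $R$ is invariant under every $M_x$. Hence $R$ is positive definite, and
$$\mathbb E\,f_m'Rf_m=\rho^mf'Rf. \tag{29}$$
Uniformly over unit vectors $f$, it follows that $\mathbb E|f_m|^2$ tends to $0$ if $\mu<\mu_*$ and to $\infty$ if $\mu>\mu_*$. In the first case $\mathbb E|f_m|^{3/2}\to0$ as well.

*The critical value.* Let $\mu=\mu_*$, so that $f_m'Rf_m$ is a martingale. We claim that for each $f\ne0$ there is an $m$ for which this random variable is not constant.

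Otherwise some $f\ne0$ has a bounded orbit. The vectors with bounded orbits form an invariant subspace, which must then be $\mathbb R^n$. Applying powers of $M_x$ to $x$ gives $\mu|x|^2\le2$, so $\|M_x\|\le1$ for every pattern. Consequently
$$|R|^2=\langle\operatorname{tr}(RM_xRM_x)\rangle\le\langle|R|\,|M_xRM_x|\rangle\le|R|^2 .$$
Equality forces $M_xRM_x=R$ for every pattern. Taking determinants gives $|1-\mu|x|^2|=1$. The patterns are nonzero by (H2), so they all have squared length $2/\mu$. This contradicts (H3) and proves the claim.

By the strict form of Jensen's inequality, each $f\ne0$ satisfies
$$\mathbb E(f_m'Rf_m)^{3/4}<(f'Rf)^{3/4}$$
for some $m$, and hence for all larger $m$. Compactness of the unit sphere gives a single $m$ and a uniform factor less than $1$. Iterating, $\mathbb E|f_m|^{3/2}\to0$ uniformly over unit vectors at $\mu=\mu_*$.

*Uniformity in $\mu$.* We have shown decay with exponent $3/2$ for $\mu\le\mu_*$, decay with exponent $2$ for $\mu<\mu_*$, and growth with exponent $2$ for $\mu>\mu_*$. In each case, fix a number of steps after which the moment is multiplied by at most $1/4$ (decay) or at least $4$ (growth), for every $f$. By continuity, the factor is at most $1/2$ or at least $2$ for all nearby $\mu$. This can be iterated. Any leftover steps cost a bounded factor, because $\|M_x\|\le C$ and $\langle|M_xf|^2\rangle\ge c|f|^2$ locally uniformly in $\mu$. The last inequality holds because the patterns are not all parallel.

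The three limits are therefore uniform on compact subsets of $(0,\mu_1]$ for some $\mu_1>\mu_*$, of $(0,\mu_*)$, and of $(\mu_*,\infty)$, respectively.

In an orthonormal eigenbasis of $N$, the rows of $X_j$ in (18) follow the vector recursion, each with $\mu$ equal to the corresponding eigenvalue. There are at most $n$ rows. For large $m$, the inequalities defining stability and instability thus hold with the factors $1/16$ and $16$, and with the exponents $3/2$, $2$ and $2$ in the three cases. This proves (a). For this fixed $m$ the ratio $|X_m|/|X_0|$ is bounded, so the exponent $2$ can be moved slightly in either direction while keeping the factors $1/8$ and $8$. This proves (b) and (c). ∎
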